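# Exact convexity and continuous representations for a class of multistage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multistage models in which mixed-integer recourse constraints with semi-periodic value functions are embedded in a convex program with bounded decisions. The right-hand sides of these constraints are independent and do not enter the convex part. If each of them contains a uniform component of the width of one batch, and in each stage the constraints depend on the current decision through a matrix of rank at most one, then all expected cost-to-go functions are convex. The same holds for any number of stock balance constraints if the convex part is L♮-convex. With one constraint per stage, the model equals an explicit continuous recourse model. For densities of bounded variation we obtain convex approximations with the same error bound per constraint as for simple integer recourse. For rank two and a general convex part, convexity can fail under every distribution, and approximating the optimal value is NP-hard.

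**Key words:** mixed-integer recourse, multistage stochastic programming, convex approximation, submodularity

**Mathematics Subject Classification:** 90C15, 90C11

## 1. Introduction

Consider the multistage model

$$\min_{x\in X}\ cx+\mathcal Q_1(x),$$

where $X$ is a polytope, $\mathcal Q_{N+1}:=0$, and, for $t=1,\dots,N$,

$$\mathcal Q_t(x):=\mathbb E\Big[\min_y\Big\{h_t(x,y)+\sum_i v_{ti}(\omega_{ti}-T_{ti}x-R_{ti}y)+\mathcal Q_{t+1}(y)\Big\}\Big].\tag{1}$$

The previous decision is $x$. The current decision $y$ is taken after $\omega_t$ is observed. The row vectors $T_{ti}$ and $R_{ti}$ form matrices $T_t$ and $R_t$. Each $v_{ti}$ is nonnegative and lower semicontinuous (lsc), and represents the value function of a mixed-integer program with one random constraint. Throughout we assume the following.

(i) Each $h_t$ is *admissible*: it is convex and lsc, takes values in $[0,\infty]$, and is infinite for $y$ outside a bounded set. Continuous constraints are included in $h_t$.

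(ii) The $\omega_{ti}$ are independent and have finite means.

All data may also depend on the node of a finite scenario tree, with (ii) holding given the path. This adds a finite average to (1) and affects no argument, so we suppress it.

In a production planning interpretation, $\omega_{ti}$ is demand and $v_{ti}$ is the cost of supplying it in batches and fractions of batches. The vector $y$ describes stocks, reservoir levels and other continuous decisions that link the periods.

Van der Vlerk [19] studied one recourse stage with one constraint and $R=0$. He assumed that $v$ is *semi-periodic*: it is nondecreasing, vanishes for $s\le0$, and satisfies $v(s+p)=v(s)+v(p)$ for $s\ge0$, where $v(p)>0$. He showed that $v$ is then an average of shifted round-up functions. Consequently, the recourse function is convex if $\omega$ has a *uniform component of width $p$*, that is, if

$$\omega\overset{d}{=}\psi-U,\qquad U\text{ uniform on }[0,p]\text{ and independent of }\psi.\tag{2}$$

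Every histogram with bin width $p$ satisfies (2). For simple integer recourse, (2) is also necessary [9].

This argument does not apply when $R\neq0$. The decision $y$ then reacts to $\omega$ and seeks out the local minima of $v$, so the averaging cannot be moved inside the minimum. This happens as soon as a batch can be used to build up stock. We show that the conclusions nevertheless survive, and where they stop.

- Under (2), all $\mathcal Q_t$ are convex if every $R_t$ has rank at most one. They are also convex if all $h_t$ are L♮-convex and all constraints are stock balances (Corollary 3.1). There is no restriction on the horizon, the dimension or the batch sizes, and the distributions need not be widely dispersed.
- In both cases, densities of bounded variation admit convex approximations whose error bound does not depend on $h_t$, $T_t$ or $R_t$ (Theorem 3.3). With one constraint per stage, a bound of this type holds for all unbounded knapsack value functions with rational sizes (Corollary 3.2).
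- With one constraint per stage and (2), the model equals a continuous recourse model (Theorem 3.4). For polyhedral data and finitely supported $\psi$, it can be approximated to any accuracy by a multistage linear program (Theorem 4.1).
- For rank two, no distribution guarantees even approximate convexity (Theorem 3.2), and approximation is NP-hard (Theorem 4.2).

The convex approximations of [9, 19] were sharpened and extended in [16, 17]; see [10] for recent developments. That work treats two-stage linear models. For general recourse matrices the error bound of [16] contains a constant that depends on the recourse data. Multistage methods instead treat the cost-to-go functions as nonconvex, and use binary states, nonlinear cuts or convex envelopes [1, 15, 21]. Convexity of integer value functions on cosets of a lattice is studied in [11].

Some of our ingredients come from inventory theory. Uniformity modulo the batch size underlies the analysis of full-batch ordering in [4, 20], and functions with nondecreasing batch increments are used in [5, 8]. Partial batches for a single item are treated in [2, 12]. We also use standard facts on submodularity [18] and L-convexity [13]. The passage to an inverse monotone function in Lemma 2.2 is familiar from conservation laws [3].

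Section 2 analyzes a single stage. Section 3 contains the results on convexity, approximation and representation. Computation is discussed in Section 4, and Section 5 concludes.

## 2. Analysis of the stage problem

We drop the index $t$, absorb $\mathcal Q_{t+1}$ in $h$, and write

$$G(x,\omega):=\min_y\Big\{h(x,y)+\sum_i v_i(\omega_i-T_ix-R_iy)\Big\},\qquad \mathcal Q(x):=\mathbb E[G(x,\omega)].\tag{3}$$

Since $y$ ranges over a compact set, the minimum is attained and $G$ is lsc. By Fatou's lemma, $\mathcal Q$ is lsc too. Hence $h_t+\mathcal Q_{t+1}$ is admissible whenever $\mathcal Q_{t+1}$ is convex, and results on (3) propagate backward through (1).

Let $\mathcal V(p)$ be the class of lsc functions $v:\mathbb R\to[0,\infty]$, not identically infinite, such that

$$v(s+p)+v(s')\le v(s)+v(s'+p),\qquad s\le s'.\tag{4}$$

Let $\mathcal V_0(p,\kappa)$, with $\kappa>0$, be the class of functions

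$$v(s)=\kappa\,\mathbb E_\upsilon\big[\lceil (s-\upsilon)/p\rceil^+\big],$$

where $\upsilon$ is a random variable with finite mean. Such a function is finite, nondecreasing and left-continuous, and $v(s)-v(s-p)=\kappa\Pr\{\upsilon<s\}$. Thus $\mathcal V_0(p,\kappa)\subset\mathcal V(p)$. By [19, Lemma 2.1], every lsc semi-periodic function belongs to $\mathcal V_0(p,v(p))$, with $0\le\upsilon<p$.

**Example 2.1** The function $v(s)=\min\{qw+z:\ w+z\ge s,\ w\in\mathbb R_+,\ z\in\mathbb Z_+\}$, with $q\ge1$, corresponds to $\upsilon$ uniform on $[0,1/q]$. Simple integer recourse, $v(s)=\lceil s\rceil^+$, corresponds to $\upsilon=0$. The class $\mathcal V(1)$ also contains functions that are infinite for $s<0$, such as the restriction of either example to $s\ge0$. ◁

**Lemma 2.1** *Let $v\in\mathcal V(p)$. For $r\ne0$, the function $s\mapsto v(rs)$ belongs to $\mathcal V(p/|r|)$. The functions $v^M(s):=\min_a\{v(a)+M|s-a|\}$, $M=1,2,\dots$, are Lipschitz, belong to $\mathcal V(p)$, and increase to $v$.*

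PROOF. The first claim follows by substitution in (4). Lipschitz continuity and convergence are standard. Let $s\le s'$, and write

$$v^M(s)=v(a)+M|s-a|,\qquad v^M(s'+p)=v(b+p)+M|s'-b|.$$

If $a\le b$, bound $v^M(s+p)$ and $v^M(s')$ using the points $a+p$ and $b$, and apply (4). If $a>b$, use the points $b+p$ and $a$, together with $|s-b|+|s'-a|\le|s-a|+|s'-b|$. □

The next lemma is the key to the case of one constraint. We scale so that $p=1$. Let $\mathcal M$ be the convex set of nondecreasing functions $\tau:\mathbb R\to\mathbb R$ with $\tau(s+1)=\tau(s)+1$.

**Lemma 2.2** *Let $v\in\mathcal V_0(1,\kappa)$, and let $\phi:\mathbb R\to[0,\infty]$ be convex and lsc with nonempty bounded domain. Put $\Gamma(u):=\min_s\{\phi(u-s)+v(s)\}$. Then, for all $a\in\mathbb R$,*

$$\int_{a-1}^{a}\Gamma(u)\,du=\min_{\tau\in\mathcal M}\Big\{\int_0^1\phi(\tau(s)-s)\,ds+\kappa\,\mathbb E_\upsilon\big[(a-\tau(\upsilon))^+\big]\Big\}.\tag{5}$$

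PROOF. *Step 1: an optimal recourse rule lies in $\mathcal M$.* Let $\sigma(u)$ be the smallest minimizer in the definition of $\Gamma(u)$.

Suppose that $u<u'$ and $s:=\sigma(u)>s':=\sigma(u')$. Convexity gives

$$\phi(u-s')+\phi(u'-s)\le\phi(u-s)+\phi(u'-s').$$

So $s'$ is also a minimizer for $u$, a contradiction. Hence $\sigma$ is nondecreasing.

Next suppose that $\sigma(u)=s$ and $\sigma(u+1)=s'+1$ with $s'>s$. By (4),

$$[\phi(u-s)+v(s+1)]+[\phi(u-s')+v(s')]\le\Gamma(u)+\Gamma(u+1).$$

So $s+1$ is a minimizer for $u+1$, again a contradiction. Hence $\sigma(u+1)\le\sigma(u)+1$.

It follows that $\sigma(a)\le\sigma(u)+1$ for all $u\in(a-1,a]$. The restriction of $\sigma$ to this interval therefore extends to an element of $\mathcal M$. Changing it at countably many points, we may take it left-continuous. Thus the left side of (5) is the minimum of

$$\int_{a-1}^a\big[\phi(u-\sigma(u))+v(\sigma(u))\big]\,du\tag{6}$$

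over all left-continuous $\sigma\in\mathcal M$.

*Step 2: change of variables.* The relation

$$\sigma(u)\le s\iff u\le\tau(s)\tag{7}$$

is a bijection between left-continuous $\sigma\in\mathcal M$ and right-continuous $\tau\in\mathcal M$. By (7), for every $\gamma\in\mathbb R$,

$$\{u:\ u-\sigma(u)\ge\gamma\}=\gamma+\{s:\ \tau(s)-s\ge\gamma\}.$$

Both sets have period 1. So $u-\sigma(u)$ and $\tau(s)-s$ have the same distribution over a period, and the first terms in (6) and on the right of (5) agree.

Further, $\lceil r\rceil^+$ counts the integers $k\ge0$ with $r>k$. By (7), $\sigma(u)>\upsilon+k$ if and only if $u>\tau(\upsilon)+k$. Therefore

$$\int_{a-1}^a v(\sigma(u))\,du=\kappa\,\mathbb E_\upsilon\sum_{k\ge0}\big|(a-1-k,\,a-k]\cap(\tau(\upsilon),\infty)\big|=\kappa\,\mathbb E_\upsilon\big[(a-\tau(\upsilon))^+\big].$$

Finally, replacing any $\tau\in\mathcal M$ by its right-continuous version does not increase the objective in (5). □

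The number $\tau(s)$ is the demand above which more than $s$ is supplied by recourse. The cost is not convex in the recourse quantities, but it is convex in these thresholds.

## 3. The recourse functions

### 3.1 Properties

A function $F$ is *submodular* if $F(z\vee z')+F(z\wedge z')\le F(z)+F(z')$. Submodularity is preserved by sums, expectations, pointwise limits, and minimization over some of the coordinates [18]. We call $F$ *invariant* if $F(z+\theta\mathbf 1)=F(z)$ for all $\theta\in\mathbb R$.

A convex function $h$ is *L♮-convex* if $(z_0,z)\mapsto h(z-z_0\mathbf 1)$ is submodular. Examples are sums of convex functions of single coordinates and of differences of two coordinates.

**Lemma 3.1** *Let $F:\mathbb R^d\times\mathbb R^k\to[0,\infty)$ be Lipschitz, submodular and invariant. For $i=1,\dots,m$, let $v_i\in\mathcal V(p_i)$ be Lipschitz and let $j(i)\in\{1,\dots,k\}$. Let the $U_i$ be independent and uniform on $[0,p_i]$. Then*

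$$\Psi(b,c):=\mathbb E\Big[\inf_{y\in\mathbb R^k}\Big\{F(b,y)+\sum_i v_i(y_{j(i)}-c_i+U_i)\Big\}\Big]$$

*is submodular, invariant and convex on $\mathbb R^{d+m}$.*

PROOF. The function $\Psi$ is finite and Lipschitz. Invariance follows by shifting $y$.

Let $\lfloor c_i\rfloor_{\alpha_i}$ be the round down of $c_i$ to $\alpha_i+p_i\mathbb Z$. Take the $\alpha_i$ independent and uniform on $[0,p_i)$. For each fixed $c$, the differences $c_i-\lfloor c_i\rfloor_{\alpha_i}$ are then distributed as the $U_i$. Hence

$$\Psi(b,c)=\mathbb E_\alpha\Big[\inf_y\Big\{F(b,y)+\sum_i v_i\big(y_{j(i)}-\lfloor c_i\rfloor_{\alpha_i}\big)\Big\}\Big].$$

Fix $\alpha$. An increase of $c_i$ lowers the argument of $v_i$ by a multiple $np_i$, with $n\ge0$. By (4), $v_i(s)-v_i(s-np_i)$ is nondecreasing in $s$. So the $i$th term is submodular in $(y_{j(i)},c_i)$, and therefore $\Psi$ is submodular.

A continuous, submodular, invariant function is convex [13]. Indeed, its mollifications have Hessians with nonpositive off-diagonal entries and zero row sums, and such matrices are positive semidefinite. □

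We consider two structural conditions on a stage.

**(R)** The matrix $R$ has rank at most one.

**(L)** The function $h$ is L♮-convex in $(x,y)$, and every constraint is a stock balance: $T_ix+R_iy=x_{l(i)}-y_{j(i)}$.

Condition (R) places no restriction on $h$ or $T$, and it always holds if there is a single constraint.

**Theorem 3.1** *In (3), let $h$ be admissible. For every $i$, let $v_i\in\mathcal V(p_i)$ and let $\omega_i$ have a uniform component of width $p_i$. Under (R), $\mathcal Q$ is convex. Under (L), $\mathcal Q$ is L♮-convex.*

PROOF. We may assume that $h$ is not identically infinite. It suffices to argue conditionally on the variables $\psi_i$ in (2). The sign of $U$ in (2) is immaterial, since $-U\overset d=U-p$.

We use the following limit argument twice. If nonnegative lsc functions increase to a limit, and the first has bounded level sets, then their minima increase to the minimum of the limit. By monotone convergence, so do the expectations of these minima.

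*Case (L).* Let $h^M(z):=\min_{z'}\{h(z')+M\|z-z'\|_1\}$, where $z=(x,y)$. The function

$$F((x_0,x),y):=h^M(z-x_0\mathbf 1)=\min_{z'}\{h(z'-x_0\mathbf 1)+M\|z-z'\|_1\}$$

is Lipschitz, submodular and invariant. Apply Lemma 3.1 to $F$ and the $v_i^M$. Substitute $c_i=x_{l(i)}+\text{constant}$, with the constant determined by $\psi_i$. This substitution is affine and preserves $\vee$ and $\wedge$.

The resulting convex, submodular function of $(x_0,x)$ is $\mathcal Q^M(x-x_0\mathbf 1)$, where $\mathcal Q^M$ is defined by (3) with data $h^M$ and $v_i^M$. So $\mathcal Q^M$ is L♮-convex. Since $h^1(x,y)\ge\|y\|_1-\text{constant}$, the limit argument applies.

*Case (R).* Write $R_i=r_i\rho$ for a row vector $\rho$. A constraint with $r_i=0$ contributes the separate term $\mathbb E[v_i(\omega_i-T_ix)]$. This term is convex: by (4), the function $s\mapsto\int_s^{s+p_i}v_i^M$ has a nondecreasing derivative, and we can let $M\to\infty$. So assume that all $r_i\neq0$.

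Put $g(x,\eta):=\min\{h(x,y):\rho y=\eta\}$. This function is convex, and $g(x,\cdot)$ is lsc with bounded domain. Replacing $v_i(s)$ by $v_i(-r_is)$ and $p_i$ by $p_i/|r_i|$, as Lemma 2.1 allows, we have to show that

$$x\mapsto\mathbb E\Big[\min_\eta\Big\{g(x,\eta)+\sum_i v_i(\eta-c_i(x)+U_i)\Big\}\Big]\tag{8}$$

is convex, where the $c_i$ are affine. It suffices to work on the convex set $D$ of those $x$ for which $g(x,\cdot)$ is not identically infinite.

Let $\delta:=2^{-M}$. For $x\in D$ and integers $|k|\le4^M$, define

$$H_k(x):=\max_\eta\{\delta k\eta-g(x,\eta)\}.$$

Each $H_k$ is finite and concave on $D$. For fixed $x$, the sequence $(H_k(x))_k$ is convex.

For any convex sequence $H$, the numbers $b_k(H):=(H_k-H_{k-1})/\delta$ are nondecreasing in $k$. Hence

$$\ell_H(\eta):=\max_k\{\delta k\eta-H_k\}=-H_0+\delta\sum_{k>0}(\eta-b_k(H))^++\delta\sum_{k\le0}(b_k(H)-\eta)^+.\tag{9}$$

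As a function of $(b,\eta)$, the total of the two sums is nonnegative, Lipschitz, submodular and invariant. Also, $b(H)$ is linear in $H$. By Lemma 3.1,

$$\Theta(H,c):=\mathbb E\Big[\min_\eta\Big\{\ell_H(\eta)+\sum_i v_i^M(\eta-c_i+U_i)\Big\}\Big]$$

is therefore convex in $(H,c)$, for $H$ in the cone of convex sequences. By the first expression in (9), $\Theta$ is nonincreasing in $H$. Since the $H_k$ are concave in $x$, it follows that $x\mapsto\Theta(H(x),c(x))$ is convex on $D$.

As $M\to\infty$, the functions $\ell_{H(x)}$ increase to the biconjugate of $g(x,\cdot)$, which is $g(x,\cdot)$ itself. They are nonnegative and have bounded level sets. The limit argument shows that (8) is convex. □

Backward induction now gives the multistage result.

**Corollary 3.1** *In (1), let $v_{ti}\in\mathcal V(p_{ti})$ and let $\omega_{ti}$ have a uniform component of width $p_{ti}$, for all $t$ and $i$. If (R) holds in every stage, or (L) holds in every stage, then all $\mathcal Q_t$ are convex.* □

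**Remark 3.1** The hypotheses on $\omega$ and $v$ are already needed for $R=0$. Simple integer recourse requires (2), by [9]. For finite continuous $v$, convexity of $\mathbb E[v(U-x)]$ is equivalent to (4).

**Example 3.1** Suppose that several items are ordered in trucks, and that a partly filled truck is charged in full. For item $i$, let $v_i(s)=K_i\lceil s/p_i\rceil$ if $s\ge0$, and $v_i(s)=\infty$ otherwise. The order quantity is $\omega_i-x_i+y_i$. The items may interact through L♮-convex stock costs, such as a penalty $\max_i(d-y_i)^+$ for incomplete kits. If stocks are bounded and the demands satisfy (ii) and (2), then all cost-to-go functions are L♮-convex. The truck sizes need not be commensurable, and the data need not be stationary. For one item, this is the multiple set-up cost structure of [2, 12]. ◁

Next we show that rank one cannot be replaced by rank two. For $|x|\le1$, let

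$$K_x:=\big\{y\in\mathbb R^2:\ |y_1+y_2|\le\tfrac{3+x}4,\ |y_1-y_2|\le\tfrac{3-x}4\big\},\qquad \mu_x(u):=\min_{y\in K_x}\{\langle y_1-u_1\rangle+\langle y_2-u_2\rangle\},$$

where $\langle\cdot\rangle$ is the fractional part. The function $\mu_x$ is $\mathbb Z^2$-periodic. Let $\bar\mu(x)$ be its mean over a unit square.

**Lemma 3.2** *We have $\mu_1=\mu_{-1}=0$ and $\bar\mu(x)\ge(1-|x|)^3/96$.*

PROOF. In the coordinates $(y_1+y_2,\,y_1-y_2)$, the lattice $\mathbb Z^2$ consists of the integer pairs of equal parity, and $K_{\pm1}$ are closed rectangles with sides 1 and 2. Such a rectangle meets every translate of this lattice. Hence $\mu_{\pm1}=0$.

On $K_x$ we have $\|y\|_1\le1-d$, where $d:=(1-|x|)/4$. For $u\in[-\frac12,\frac12]^2$, the sum of the two fractional parts equals $\|y-z\|_1$ for some $z\in u+\mathbb Z^2$, and $\|z\|_1\ge\|u\|_1$. So $\mu_x(u)\ge(\|u\|_1-1+d)^+$. Each of the four corners of the square contributes $d^3/6$ to the integral of this bound. □

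**Theorem 3.2** *Consider (3) with $v_1(s)=v_2(s)=\lceil s\rceil^+$, $T=0$, $R=I_2$ and scalar $x$. For every distribution of $\omega$ with finite mean, there is a polyhedral admissible $h$ such that $\mathcal Q$ is finite on $[-1,1]$ and*

$$\mathcal Q(0)-\tfrac12\big(\mathcal Q(-1)+\mathcal Q(1)\big)>\tfrac1{100}.$$

*Thus no convex function is uniformly within $1/200$ of $\mathcal Q$.*

PROOF. For $w\in\mathbb R^2$, let $h(x,y):=1+\sum_i(y_i-w_i)$ if $|x|\le1$ and $y-w\in K_x$, and let $h(x,y):=\infty$ otherwise. We use $\lceil r\rceil=r+\langle-r\rangle$, the bounds $0\le\lceil r\rceil^+-\lceil r\rceil\le(-r)^+$, and $|y_i-w_i|\le1$. They give

$$0\le G(x,\omega)-\Big[1+\sum_i(\omega_i-w_i)+\mu_x(\omega-w)\Big]\le\sum_i(w_i+1-\omega_i)^+.\tag{10}$$

Averaging over $w\in[0,1]^2$ and using Lemma 3.2, we find a $w$ with $\mathbb E[\mu_0(\omega-w)]\ge1/96$. Replacing $w$ by $w-n\mathbf 1$, with $n\in\mathbb Z$, leaves this expectation unchanged. As $n\to\infty$, the expectation of the right side of (10) tends to 0. Since $\mu_{\pm1}=0$, the claim follows. □

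### 3.2 Convex approximations

We now drop (2) and use the perturbation of [9, 19]. Given $p$ and $\alpha$, the *$\alpha$-approximation* $\omega_\alpha$ of $\omega$ assigns the same probability as $\omega$ to each cell $[\alpha+kp,\alpha+(k+1)p)$, and is uniform within each cell. It satisfies (2).

Let $|\Delta|f$ denote the total variation of a density $f$. The following estimate is of the type developed in [17].

**Lemma 3.3** *Let $\Gamma:\mathbb R\to\mathbb R$ be nondecreasing, with $\Gamma(s+p)-\Gamma(s)\le\kappa$ for all $s$. If $\omega$ has finite mean and a density $f$ of bounded variation, then*

$$\big|\mathbb E[\Gamma(\omega)]-\mathbb E[\Gamma(\omega_\alpha)]\big|\le\frac{p\kappa}{8}\,|\Delta|f.$$

PROOF. Consider a cell with endpoints $a$ and $a+p$. Let $\bar f$ be the mean of $f$ on it, and let $V^+$ be the positive variation of $f$ on it. For $0\le r\le p$,

$$\int_{a+r}^{a+p}(f-\bar f)=\frac1p\int_{a+r}^{a+p}\!\int_a^{a+r}\big(f(s)-f(s')\big)\,ds'\,ds\le\frac p4V^+.$$

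On the cell, $\Gamma-\Gamma(a)$ is a mixture of indicators of such right subintervals, with total weight at most $\kappa$. So the cell contributes at most $p\kappa V^+/4$ to $\mathbb E[\Gamma(\omega)]-\mathbb E[\Gamma(\omega_\alpha)]$. The positive variations sum to at most $|\Delta|f/2$. The lower bound follows in the same way from the negative variations. □

Let $\mathcal Q_t^\alpha$ be defined by (1), with each $\omega_{ti}$ replaced by an $\alpha$-approximation of cell width $p_{ti}$. The *$\alpha$-policy* observes the true $\omega_t$ and solves the mixed-integer stage problem with $\mathcal Q^\alpha_{t+1}$ in place of $\mathcal Q_{t+1}$. It is feasible for the original model.

**Theorem 3.3** *Let $v_{ti}\in\mathcal V_0(p_{ti},\kappa_{ti})$, and let each $\omega_{ti}$ have a density $f_{ti}$ of bounded variation. Suppose that (R) holds in every stage, or that (L) holds in every stage. Put*

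$$\varepsilon_t:=\frac18\sum_i p_{ti}\kappa_{ti}\,|\Delta|f_{ti},\qquad E_t:=\varepsilon_t+\dots+\varepsilon_N.$$

*Then $\mathcal Q_t^\alpha$ is convex and has the same domain as $\mathcal Q_t$. On this domain, $|\mathcal Q_t-\mathcal Q_t^\alpha|\le E_t$. Started from $x$ in stage $t$, the $\alpha$-policy has expected cost at most $\mathcal Q_t(x)+2E_t$.*

PROOF. Convexity follows from Corollary 3.1. Let $\hat G_t(x,\omega)$ be the value of the stage problem with cost-to-go $\mathcal Q^\alpha_{t+1}$. For fixed $x$, it is either infinite for all $\omega$ or finite for all $\omega$. In the finite case it is nondecreasing in each $\omega_i$, with increments at most $\kappa_{ti}$ over a distance $p_{ti}$, because the $v_{ti}$ have these properties.

Replace the components of $\omega_t$ one at a time. Lemma 3.3 gives

$$\big|\mathbb E[\hat G_t(x,\omega_t)]-\mathcal Q^\alpha_t(x)\big|\le\varepsilon_t.\tag{11}$$

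By backward induction, $\mathbb E[\hat G_t(x,\omega_t)]$ and $\mathcal Q_t(x)$ are finite for the same $x$ and differ by at most $E_{t+1}$. This proves the error bound.

Let $P_t$ be the expected cost of the $\alpha$-policy from stage $t$ on. If $P_{t+1}\le\mathcal Q^\alpha_{t+1}+E_{t+1}$, then (11) gives $P_t\le\mathcal Q_t^\alpha+E_t$. Hence $P_t\le\mathcal Q_t+2E_t$. □

The constant $1/8$ is attained already for simple integer recourse with $R=0$. Take $\alpha=0$, tender $Tx=1/2$, and $\omega$ uniform on $[1/2,n]$ with $n$ a positive integer.

With one constraint per stage, semi-periodicity can be dropped. Consider the knapsack value function

$$v(s)=\min\{qz:\ wz\ge s,\ z\in\mathbb R_+^{m_1}\times\mathbb Z_+^{m_2}\},\tag{12}$$

with positive costs $q$ and positive rational sizes $w$. Let $\lambda:=\min_jq_j/w_j$, let $p$ be the size of a column that attains this minimum, and put $\kappa:=\lambda p$. Then $v$ is subadditive and $v(s)\ge\lambda s$, with equality on $p\mathbb Z_+$.

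There is an $L\in p\mathbb Z_+$ such that $v(s+p)=v(s)+\kappa$ for all $s\ge L$; compare [6]. Indeed, by an exchange argument, every other column need only supply less than a common multiple of its size and $p$. Define

$$\tilde v(s):=v(s+L)-\lambda L\quad(s\ge0),\qquad \tilde v(s):=0\quad(s\le0).$$

This function is semi-periodic. It satisfies $\lambda s\le\tilde v(s)\le v(s)$, and it equals $v$ outside $(0,L)$.

**Corollary 3.2** *Suppose that each stage has one constraint, with $v_t$ of the form (12) and a density $f_t$ of bounded variation. Define $\mathcal Q_t^\alpha$ using $\tilde v_t$, and let the $\alpha$-policy use the true $v_t$. Then the conclusions of Theorem 3.3 hold with $\varepsilon_t=(p_t+2L_t)\kappa_t|\Delta|f_t/8$.*

PROOF. Only (11) needs a new argument. For fixed $x$ with a feasible stage problem, that problem has the form $\min_s\{\phi(u-s)+v(s)\}$, where $u$ is the value of $\omega$ and $\phi$ is convex. Let $\eta^*$ minimize $\phi(\eta)-\lambda\eta$, and put $s^*:=u-\eta^*$. The objective equals

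$$\lambda u+[\phi(u-s)-\lambda(u-s)]+[v(s)-\lambda s].$$

The first bracket is convex in $s$ and minimal at $s^*$. For both $v$ and $\tilde v$, the second bracket is nonnegative and vanishes at $0$ and $L$. So we may restrict to $s\le0$ if $s^*\le0$, and to $s\ge L$ if $s^*\ge L$. In these cases $v$ and $\tilde v$ give the same minimum.

If $0<s^*<L$, the two minima differ by at most $v(s^*)-\lambda s^*\le\lambda(p\lceil s^*/p\rceil-s^*)$. The integral of this bound over $u$ is $L\kappa/2$. Since $\sup f\le|\Delta|f/2$, replacing $v$ by $\tilde v$ changes the expectation by at most $L\kappa|\Delta|f/4$. Now apply Lemma 3.3 to the problem with $\tilde v$. □

### 3.3 Continuous recourse representation

With one constraint per stage, the convex model can be written down explicitly. We scale each constraint so that $p_t=1$.

**Theorem 3.4** *Suppose that each stage has one constraint, with $v_t\in\mathcal V_0(1,\kappa_t)$ and $\omega_t\overset d=\psi_t-U$ as in (2). Put*

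$$\phi_t(x,\eta):=\min\{h_t(x,y)+\mathcal Q_{t+1}(y):\ T_tx+R_ty=\eta\}.$$

*Then, for all $t$ and $x$,*

$$\mathcal Q_t(x)=\mathbb E_{\psi_t}\Big[\min_{\tau\in\mathcal M}\Big\{\int_0^1\phi_t(x,\tau(s)-s)\,ds+\kappa_t\,\mathbb E_{\upsilon_t}\big[(\psi_t-\tau(\upsilon_t))^+\big]\Big\}\Big],\tag{13}$$

*and the expression in braces is jointly convex in $(x,\tau)$.*

PROOF. Suppose that $\mathcal Q_{t+1}$ is convex. Then $\phi_t$ is convex, and $\phi_t(x,\cdot)$ is lsc with bounded domain. If this domain is empty, both sides of (13) are infinite. Otherwise, condition on $\psi_t=a$ and apply Lemma 2.2. Joint convexity is clear from the formula. It implies that $\mathcal Q_t$ is convex, so the induction continues. □

No integer variables are left in (13). The mixed-integer technology appears only through the distribution of $\upsilon_t$, in a continuous simple recourse term. If $R_t=0$, then necessarily $\tau(s)-s=T_tx$ almost everywhere, and we recover the representation of [19, Corollary 3.3].

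## 4. Solving multistage mixed-integer recourse models

The decision $\tau$ in (13) is a function, but it can be discretized with an error that does not depend on $h_t$. Fix an integer $M\ge1$, put $\hat{\mathcal Q}_{N+1}:=0$, and define

$$\hat{\mathcal Q}_t(x):=\mathbb E_{\psi_t}\Big[\min\Big\{\frac1M\sum_{j=0}^{M-1}\big(h_t(x,y^j)+\hat{\mathcal Q}_{t+1}(y^j)\big)+\kappa_t\,\mathbb E_{\upsilon_t}\big[(\psi_t-\tau_{\lfloor M\upsilon_t\rfloor})^+\big]\Big\}\Big].\tag{14}$$

The minimum is over $y^0,\dots,y^{M-1}$, subject to

$$\tau_j=T_tx+R_ty^j+j/M\quad(0\le j<M),\qquad \tau_0\le\dots\le\tau_{M-1}\le\tau_0+1.$$

For other indices, $\tau_{j+M}:=\tau_j+1$.

**Theorem 4.1** *Under the assumptions of Theorem 3.4,*

$$\mathcal Q_t\le\hat{\mathcal Q}_t\le\mathcal Q_t+\frac3{2M}(\kappa_t+\dots+\kappa_N).$$

PROOF. The recursion (14) is monotone in the cost-to-go function and commutes with adding constants. So it suffices to compare one step of (13) and (14), using $\mathcal Q_{t+1}$ in both. The first term of (14) then becomes $M^{-1}\sum_j\phi_t(x,\tau_j-j/M)$.

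Given $(\tau_j)$, let $\tau\in\mathcal M$ interpolate the values $\tau(j/M)=\tau_j$ linearly. By convexity and periodicity, the integral in (13) is at most this sum. Moreover, $\tau(\upsilon)\ge\tau_{\lfloor M\upsilon\rfloor}$. This proves the lower bound.

Conversely, given $\tau\in\mathcal M$, let

$$\tau_j:=M\int_{(j+1)/M}^{(j+2)/M}\tau(s)\,ds-\frac3{2M}.$$

This sequence is nondecreasing and satisfies $\tau_{j+M}=\tau_j+1$. The number $\tau_j-j/M$ is the mean of $\tau(s)-s$ over the interval of integration. By Jensen's inequality, the sum is at most the integral in (13). Finally, $\tau_{\lfloor M\upsilon\rfloor}\ge\tau(\upsilon)-3/(2M)$, which gives the upper bound. □

Suppose in addition that the $h_t$ are polyhedral, the $\psi_t$ have finite support, and the $v_t$ are semi-periodic. Then (14) is an ordinary multistage stochastic linear program with finitely many scenarios. In each stage, $\psi_t$ is observed, the $y^j$ are chosen, and an index $j$ is drawn uniformly. The function $v_t$ is needed only on a grid, since

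$$\kappa_t\Pr\{\lfloor M\upsilon_t\rfloor=j\}=v_t\big((j+1)/M\big)-v_t(j/M).$$

Nested Benders decomposition and stochastic dual dynamic programming [14] apply to this program. For a fixed number of stages, its size is polynomial in $M$ and the size of the data.

The step from one constraint to two also changes the computational complexity.

**Theorem 4.2** *Fix an integer $n\ge1$. Consider models with $N=1$, finitely many scenarios for rational polyhedral data $(h,T,R)$, value functions $v_i(s)=\lceil s\rceil^+$, and independent $\omega_i$ that are uniform on $[1,n+1]$.*

*(a) With one constraint, the optimal value can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*(b) With two constraints, it is NP-hard to approximate the optimal value within $10^{-5}$.*

PROOF. Part (a) follows from Theorem 4.1 with $M=\lceil3/(2\varepsilon)\rceil$.

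For (b), take a formula with three literals per clause. By [7], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses. Give each variable a value $x_l\in[-1,1]$, and give its negation the value $-x_l$. Let $X$ require that the values of the literals in each clause sum to at least $-1$, and put $c=0$.

A scenario selects a clause and one of its three variables $x_l$, uniformly at random. Its stage problem is the one in the proof of Theorem 3.2, with $w=0$ and parameter $x_l$. The right side of (10) vanishes, and $\omega$ is uniform modulo $\mathbb Z^2$. So the objective equals $n+3$ plus the average of $\bar\mu(x_l)$ over the scenarios.

A satisfying assignment gives a point of $X$ with coordinates $\pm1$, and hence the value $n+3$. Conversely, take any $x\in X$ and declare variable $l$ true if $x_l>0$. In a violated clause all literals have nonpositive values, so one of its variables has $|x_l|\le1/3$. For this variable, Lemma 3.2 gives $\bar\mu(x_l)\ge1/324$.

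In the second case of [7], the optimal value therefore exceeds $n+3$ by at least $\frac19\cdot\frac13\cdot\frac1{324}>2\cdot10^{-5}$. □

Since $n$ is arbitrary, the hardness persists for densities with arbitrarily small total variation.

## 5. Summary and concluding remarks

A uniform component of the width of one batch makes a semi-periodic recourse function convex. We showed that it still does so when the constraint is embedded in a multistage convex program whose decisions react to the demand. With one constraint per stage, passing from recourse quantities to demand thresholds removes the integer variables exactly. Several constraints per stage are allowed under (R) or (L). In these cases the simple integer recourse error bound carries over, summed over the constraints.

Theorems 3.2 and 4.2 show that some structural condition is needed. Two constraints whose demands are revealed together can destroy convexity under any distribution. By Corollary 3.1, constraints that are revealed and acted on one at a time cannot do so under (2) and (4).

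Two restrictions remain. The right-hand sides must be independent given the scenario tree, and must not enter the convex part. Also, our explicit continuous representation covers only one constraint per stage. A compact representation for the models satisfying (L) would be a natural next step.

## References

[1] S. Ahmed, F.G. Cabral, and B.F.P. da Costa. Stochastic Lipschitz dynamic programming. *Math. Program.*, 191:755–793, 2022.

[2] O. Alp, W.T. Huh, and T. Tan. Inventory control with multiple setup costs. *Manuf. Serv. Oper. Manag.*, 16:89–103, 2014.

[3] Y. Brenier. $L^2$ formulation of multidimensional scalar conservation laws. *Arch. Ration. Mech. Anal.*, 193:1–19, 2009.

[4] F. Chen. Optimal policies for multi-echelon inventory problems with batch ordering. *Oper. Res.*, 48:376–389, 2000.

[5] G. Gallego and L.B. Toktay. All-or-nothing ordering under a capacity constraint. *Oper. Res.*, 52:1001–1002, 2004.

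[6] P.C. Gilmore and R.E. Gomory. The theory and computation of knapsack functions. *Oper. Res.*, 14:1045–1074, 1966.

[7] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48:798–859, 2001.

[8] W.T. Huh and G. Janakiraman. On optimal policies for inventory systems with batch ordering. *Oper. Res.*, 60:797–802, 2012.

[9] W.K. Klein Haneveld, L. Stougie, and M.H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Math. Program.*, 108:435–473, 2006.

[10] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[11] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[12] S.A. Lippman. Optimal inventory policy with multiple set-up costs. *Management Sci.*, 16:118–138, 1969.

[13] K. Murota and A. Shioura. Fundamental properties of M-convex and L-convex functions in continuous variables. *IEICE Trans. Fundamentals*, E87-A:1042–1052, 2004.

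[14] M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.

[15] W. Romeijnders and N. van der Laan. Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. Optimization Online, 2024.

[16] W. Romeijnders, R. Schultz, M.H. van der Vlerk, and W.K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.*, 26:426–447, 2016.

[17] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Math. Program.*, 157:3–46, 2016.

[18] D.M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321, 1978.

[19] M.H. van der Vlerk. Convex approximations for a class of mixed-integer recourse models. SOM Research Report, University of Groningen, 2004. Also *Ann. Oper. Res.*, 177:139–150, 2010.

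[20] A.F. Veinott. The optimal inventory policy for batch ordering. *Oper. Res.*, 13:424–432, 1965.

[21] J. Zou, S. Ahmed, and X.A. Sun. Stochastic dual dynamic integer programming. *Math. Program.*, 175:461–502, 2019.
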